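\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[font=small]{caption}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\zRR}{z_{\mathrm{RR}}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\td}{\mathtt{d}}
\newcommand{\tg}{\mathtt{g}}
\newcommand{\dia}{{\diamond}}

\title{Separating LZRR from LZ77 on Binary Strings\\ under Every Tie-Breaking Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
LZRR parses a string from left to right, always taking a longest copy, from either direction, that
keeps the references acyclic. Fujie proved that it can produce $\Theta(\log n)$ times as many
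phrases as LZ77 on strings of length $n$, for one particular rule of choosing among longest copies
and an alphabet of size $\Theta(\sqrt n)$. We remove both restrictions: there are binary strings on
which the ratio is $\Theta(\log n)$ under every tie-breaking rule. More precisely, fix $\eta>0$ and
let $2\le\sigma\le n$ and $n^\eta\le s\le n/\log_\sigma n$. Among length-$n$ strings over $\sigma$
letters with at most $s$ LZ77 phrases, the largest LZRR size is
$\Theta\bigl(s\log\frac{2n}{s\log_\sigma n}\bigr)$ under every rule. We also show that, over twelve
letters, a single tie or a single edit can change the LZRR size by a factor of $\Theta(\log n)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Dictionary compressors represent a repetitive string by replacing substrings with references to
other occurrences. The standard example is LZ77~\cite{ziv}, in which every reference points to the
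left. Its number of phrases on a string $T$ is denoted by $z(T)$. If references may point in both
directions, as long as they form no cycle, we obtain a bidirectional macro scheme
(BMS)~\cite{storer}. The minimum size $b(T)$ of a BMS can be smaller than $z(T)$ by a logarithmic
factor, but it is NP-hard to compute~\cite{storer,navarro}.

Nishimoto and Tabei~\cite{lzrr} proposed LZRR as a greedy way to build a BMS. Each of its phrases is
a longest copy that closes no cycle with the references chosen before. Several sources may give this
length, and the choice among them determines which copies remain available later. The size
$\zRR^\tau(T)$ of the parsing therefore depends on a tie-breaking rule $\tau$.

Fujie~\cite{fujie} showed that $z(T)$ and $\zRR^\tau(T)$ are within a factor $O(\log n)$ of each
other, where $n=|T|$, and gave matching examples in both directions. On Fibonacci words,
$z/\zRR^\tau=\Theta(\log n)$ for every $\tau$. The example with $\zRR^\tau/z=\Theta(\log n)$ is more
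restricted: it has $\Theta(\sqrt n)$ distinct letters, and its analysis needs the rule of Nishimoto
and Tabei. This left open the possibility that LZRR with better source choices always stays within a
constant factor of LZ77. Fujie asked for a separation independent of tie-breaking and for a smaller
alphabet. The same paper asks about the effect of tie-breaking, the sensitivity of LZRR, and its
relation to other repetitiveness measures.

We obtain the following results.
\begin{itemize}
\item \textbf{LZ77 can be asymptotically smaller than every LZRR parsing.} We construct binary
strings $T_h$ with $\zRR^\tau(T_h)/z(T_h)=\Theta(\log|T_h|)$ for every $\tau$
(Theorem~\ref{thm:main}). This includes a rule that knows the whole input and resolves all ties
optimally.
\item \textbf{The separation is tight in the length, the parsing size, and the alphabet size.} For
fixed $\eta>0$, $2\le\sigma\le n$, and $n^\eta\le s\le n/\log_\sigma n$, the maximum of $\zRR^\tau$
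over length-$n$ strings on $\sigma$ letters with $z\le s$ is
$\Theta\bigl(s\log\frac{2n}{s\log_\sigma n}\bigr)$ for every $\tau$ (Theorem~\ref{thm:tradeoff}).
\item \textbf{One tie can cost a logarithmic factor.} On strings over twelve letters, the source of
the second phrase can change the LZRR size by a factor of $\Theta(\log n)$. So can one edit, under
every rule, and a change of the alphabet order, under the original rule (Theorem~\ref{thm:switch}).
\end{itemize}
Variants of the binary strings separate LZRR from $b$ even when the better of the two input
orientations is used, and separate it from the measures $r$, $v$, and $\chi$
(Corollaries~\ref{cor:orientation} and~\ref{cor:runs}).

Our construction builds on the threshold blocks of Shibata and Fujie~\cite{shibata}. The order of
the blocks, and the idea of finding a cycle among the blocks that lie between two thresholds, come
from Fujie~\cite{fujie}. Our binary code and its LZ77 parsing follow Bille et al.~\cite{bille}, who
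separated LZ77 from LZ-End. All three papers use the bit-reversal permutation, and the count of
alternations behind such bounds goes back to Wilber~\cite{wilber}. The new ingredient here is a
replacement for bit reversal in which different levels alternate at staggered offsets.
In~\cite{fujie}, the candidate order keeps the references between the two thresholds. With our
sequence, the lengths of the phrases already do so.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Strings}
Positions are numbered from zero, and $T[i..j]$ is the substring from position $i$ through position
$j$. The reversal of $T$ is $T^R$, and $\varepsilon$ is the empty string. A logarithm without a
subscript has base two. If $d_\ell(T)$ counts the distinct substrings of length $\ell$, the substring
complexity of $T$ is $\delta(T)=\max_\ell d_\ell(T)/\ell$~\cite{kociumaka}. Clearly
$\delta(T^R)=\delta(T)$.

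\subsection{Bidirectional macro schemes and LZ77}
A parsing cuts $T$ into nonempty phrases. An \emph{explicit} phrase is a single stored letter. A
\emph{copy} phrase $T[p..p+\ell-1]$ names a source $q\ne p$ at which the same string occurs, and
contributes the edges $p+j\to q+j$, for $0\le j<\ell$, to the \emph{dependency graph} on the
positions of $T$. The parsing is a BMS if this graph is acyclic. Its size is its number of phrases.

LZ77 proceeds from left to right and takes the longest copy with $q<p$, or an explicit phrase if the
letter is new. No parsing in which all sources satisfy $q<p$ has fewer than $z(T)$
phrases~\cite{navarro}.

\subsection{LZRR}
Suppose that the positions before $p$ have been parsed. A copy starting at $p$ is \emph{valid} if
its edges form no cycle together with the existing edges. LZRR takes a longest valid copy, or an
explicit phrase if there is none. A tie-breaking rule $\tau$ is any method of choosing the source of
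that copy. An \emph{LZRR parsing} is the result under some rule.

The original rule of Nishimoto and Tabei (see~\cite[Definition~2.2]{fujie}) sorts the candidates $q$
by decreasing length of the common prefix of the suffixes at $p$ and $q$. Equal lengths are ordered
by increasing distance between the two suffixes in the suffix array, and then lexicographically. The
rule selects the first candidate that gives a longest valid copy.

Our main lower bound uses only the following feature of LZRR.

\begin{definition}[Right-greedy scheme]
A BMS of $T$ is \emph{right-greedy} if, whenever a phrase starts at $p$ and $T[p..e]$ also occurs at
a position greater than $p$, that phrase contains position $e$.
\end{definition}

\begin{lemma}[\cite{lzrr,fujie}]\label{lem:right}
Every LZRR parsing is right-greedy, and $\zRR^\tau(T)\le z(T^R)$ for every $\tau$.
\end{lemma}
\begin{proof}
When the phrase at $p$ is chosen, no position from $p$ onward has an outgoing edge. If we copy from
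$q>p$, a path that uses a new edge therefore moves strictly to the right from then on. Hence the
copy is valid, and the chosen phrase is at least as long.

The mirror image of the LZ77 parsing of $T^R$ cuts $T$ into single letters and strings that occur
again further right. At most one phrase of a right-greedy BMS starts in each of these parts.
\end{proof}

\subsection{General upper bounds}
The following bounds on $\delta$ and $z$ are known~\cite{kociumaka}. We include a proof of the form
that we need.

\begin{lemma}\label{lem:upper}
Let $T$ be a string of length $n\ge2$ over $\sigma\ge2$ letters. Then $\delta(T)\le b(T)$. If
$\delta(T)\le s\le n$ and $\ell_0=\max\{1,\lfloor\log_\sigma s\rfloor\}$, then $z(T)$ and
$\zRR^\tau(T)$, for every $\tau$, are
\[
O\Bigl(s\log\Bigl(2+\frac{n}{s\ell_0}\Bigr)\Bigr).
\]
In particular, both are $O(\delta(T)\log n)$.
\end{lemma}
\begin{proof}
In a smallest BMS, an occurrence that contains no phrase start lies inside a copy phrase and can be
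moved to its source. By acyclicity, every substring has an occurrence containing a phrase start. Thus
$d_\ell(T)\le\ell\,b(T)$.

Consider the LZ77 phrases other than the last. Each of them, extended by the next letter, is a
leftmost occurrence, so these extensions are distinct strings. No phrase is shorter than $\ell_0$ if
$\ell_0=1$, and at most $2\sigma^{\ell_0}\le2s$ are shorter otherwise. At most $s$ phrases have
length at least $n/s$. If position $j$ lies in a phrase with length in $[\ell,2\ell)$, then
$T[j-2\ell..j+2\ell]$ contains the extension and is a leftmost occurrence, unless this window leaves
the string. There are at most $s(4\ell+1)+4\ell\le9s\ell$ such positions, and hence at most $9s$
such phrases. Summing over $\ell=\ell_0,2\ell_0,4\ell_0,\ldots$ below $n/s$ bounds $z(T)$. The same
bound holds for $z(T^R)$, and Lemma~\ref{lem:right} transfers it to $\zRR^\tau(T)$.
\end{proof}

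\section{When LZ77 Is Smaller than Every LZRR Parsing}
\label{sec:main}

Let $h\ge1$, $m=2^h$, and $W=12m$. For $j\in\mathbb Z$, put
\[
\beta(j)=\lfloor j/3\rfloor\bmod2,\qquad \phi(j)=3\lfloor j/6\rfloor+(j\bmod3)+1.
\]
The \emph{threshold} $\theta(i)=\theta_h(i)$ of an \emph{offset} $i\in\mathbb Z$ is the integer in
$[0,m)$ whose binary digits, most significant first, are
\[
\beta(i),\ \beta(\phi(i)),\ \ldots,\ \beta(\phi^{h-1}(i)).
\]
Table~\ref{tab:theta} lists the thresholds for $h=3$.

\begin{table}[htbp]
\centering\small
\setlength{\tabcolsep}{2.6pt}
\begin{tabular}{c|*{8}{ccc|}}
$i$&0&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16&17&18&19&20&21&22&23\\\hline
$\theta_3(i)$&0&1&2&4&5&6&2&3&1&6&7&5&1&0&3&5&4&7&3&2&0&7&6&4
\end{tabular}
\caption{One period of $\theta_3$. Neighboring values separated by a vertical line differ by at
least two, as do the last and the first value.}
\label{tab:theta}
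\end{table}

Given nonempty strings $C_0,\ldots,C_{W-1}$, called \emph{tags}, define for $0\le x\le m$ the block
\[
B_x=c_x(0)\,C_0\,c_x(1)\,C_1\cdots c_x(W-1)\,C_{W-1},\qquad
c_x(i)=\begin{cases}1,&\theta(i)<x,\\0,&\theta(i)\ge x.\end{cases}
\]
We call $c_x(i)$ the \emph{bit} of $B_x$ at offset $i$. For $0<x<m$, the \emph{level} of $x$ is the
largest $k$ such that $2^k$ divides $x$. The indices $0$ and $m$ have level $h$.

\begin{definition}[Array]
A string $X$ \emph{contains an array of order $h$} if, for some choice of tags, it contains disjoint
occurrences of the $m+1$ blocks whose levels are nondecreasing from left to right, and each tag $C_i$
occurs in $X$ only at its $m+1$ designated places in these blocks.
\end{definition}

Now let $N\ge1$, $\sigma\ge2$, and $L=\lceil\log_\sigma(NW)\rceil$. If $0\le j<NW$ has the
base-$\sigma$ digits $e_1\cdots e_L$, set
\[
E(j)=0110\,e_10\,e_20\cdots e_L0.
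\]
For $0\le a<N$, form the blocks with the tags $C_i=E(aW+i)$, and concatenate them by increasing
level, and by increasing index within a level. Let $T_{h,N,\sigma}$ be the concatenation of these $N$
strings in increasing order of $a$. Then
\begin{equation}\label{eq:length}
|T_{h,N,\sigma}|=12Nm(m+1)(2L+5).
\end{equation}
Every bit and every digit has only zeros as neighbors. Hence $0110$ occurs only at the beginnings of
tags, and $T_{h,N,\sigma}$ contains $N$ disjoint arrays of order $h$. We write $T_h$ for the binary
string $T_{h,1,2}$, whose length is $\Theta(m^2h)$.

\begin{theorem}[Separation under every rule]\label{thm:main}
The string $T=T_{h,N,\sigma}$ has the following properties.
\begin{enumerate}
\item[(i)] $z(T)\le103Nm$.
\item[(ii)] Every right-greedy BMS of $T$ has at least $Nmh$ phrases.
\end{enumerate}
In particular, the binary strings $T_h$ satisfy $\zRR^\tau(T_h)/z(T_h)=\Theta(\log|T_h|)$ for every
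tie-breaking rule $\tau$, with constants independent of $\tau$.
\end{theorem}

We begin with the structure of the thresholds, which gives part (i). We then locate the phrase
boundaries that are forced in any array.

For $0\le d\le h$, a \emph{node of depth $d$} is the interval of integers in $[0,m)$ with $d$
prescribed leading binary digits. An offset $i$ \emph{visits} such a node $J$ if $\theta(i)\in J$,
and $\phi^d(i)$ is the \emph{counter} of this visit.

\begin{property}\label{prop:counter}
Let $J$ be a node of depth $d$.
\begin{enumerate}
\item[(i)] The counter is an increasing bijection from the visits of $J$ onto $\mathbb Z$.
\item[(ii)] If $i$ visits $J$, then so does $i\pm3\cdot2^d$, with counter $\phi^d(i)\pm3$. Hence any
$3\cdot2^d$ consecutive offsets contain exactly three visits of $J$.
\item[(iii)] $\phi^d(i)\equiv i+d\pmod3$.
\end{enumerate}
\end{property}
\begin{proof}
For $a\in\mathbb Z$ and $e\in\{0,1,2\}$, the map $\phi$ sends both $6a+e$ and $6a+3+e$ to $3a+e+1$.
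It is thus an increasing bijection from each of $\beta^{-1}(0)$ and $\beta^{-1}(1)$ onto
$\mathbb Z$, and it adds one modulo three. This gives (i) and (iii) by induction on $d$. We also have
$\phi(j+6a)=\phi(j)+3a$, so $\phi^e(i\pm3\cdot2^d)=\phi^e(i)\pm3\cdot2^{d-e}$ for $0\le e\le d$.
Since $\beta$ has period six, the first $d$ digits of the threshold are unchanged, and (ii) follows.
\end{proof}

\begin{lemma}[Upper bound for LZ77]\label{lem:lz}
The string $T_{h,N,\sigma}$ has a parsing with at most $103Nm$ phrases in which every source ends
before its phrase begins.
\end{lemma}
\begin{proof}
The first blocks of the $N$ arrays contain $E(0),\ldots,E(NW-1)$ in this order. Store their bits and
the $2L+4$ letters of $E(0)$ explicitly. For $j\ge1$, the tag $E(j)$ consists of a prefix of
$E(j-1)$, one digit, and a run of zeros that occurs in $E(0)$. These blocks therefore need at most
$4NW+2L+1=48Nm+2L+1$ phrases in total.

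Within an array, $B_x$ and $B_{x+1}$ differ exactly in the bits with threshold $x$. There are twelve
of them, by Property~\ref{prop:counter}(ii) with $d=h$. A block with odd $x\ge3$ comes after
$B_{x-2}$, and a block with even $x$ comes after $B_{x-1}$ or $B_{x+1}$. Each of the remaining $Nm$
blocks thus differs from an earlier block in at most $24$ positions, and needs at most $49$ phrases.
Finally, $L\le\lceil\log(12Nm)\rceil\le Nm+3$ and $Nm\ge2$ give $2L+1\le6Nm$.
\end{proof}

Let $x$ have level $k<h$. Then $J_x=[x-2^k,x+2^k)$ is a node of depth $h-1-k$, with halves
$[x-2^k,x)$ and $[x,x+2^k)$. Put
\[
P_k=3\cdot2^{h-1-k},\qquad\text{so that } W=8P_0.
\]
A \emph{switch of $x$} is a visit of $J_x$ whose counter is divisible by three. For a switch $i$ of
$x$, let $i^-$ denote the preceding visit of $J_x$. By Property~\ref{prop:counter}, the switches of
$x$ form an arithmetic progression with difference $P_k$, and $i-P_k<i^-<i$. The half entered by a
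visit is given by $\beta$ of its counter. Hence the three visits in $[i,i+P_k)$ enter one half of
$J_x$, and $i^-$ enters the other. Define
\[
S_{x,i}=\bigl\{y:\min\{\theta(i^-),\theta(i)\}<y\le\max\{\theta(i^-),\theta(i)\}\bigr\}.
\]

\paragraph{Example.}
For $h=3$, the switches of $4$ are the multiples of three. Within Table~\ref{tab:theta}, the switches
of $2$ are $2,8,14,20$, and those of $1$ are $1,13$. For $x=2$ and $i=8$, we have $i^-=7$ and
$S_{2,8}=\{2,3\}$.

\begin{property}\label{prop:window}
The set $S_{x,i}$ consists exactly of the indices $y$ with $c_y(i^-)=c_x(i^-)$ and $c_y(i)=c_x(i)$.
Every $y\in S_{x,i}\setminus\{x\}$ has a smaller level than $x$ and satisfies $J_y\subseteq J_x$.
\end{property}
\begin{proof}
The smaller of the two thresholds is less than $x$, and the larger is at least $x$. This gives the
first claim. Both thresholds lie in $J_x$, so $|y-x|<2^k$ for $y\in S_{x,i}$. Since $2^k$ divides
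$x$, any such $y\ne x$ has level less than $k$. The node $J_y$ is then deeper than $J_x$ and meets it
in $y$, so it is contained in $J_x$.
\end{proof}

The next lemma is the reason for our choice of thresholds. It takes the place of all assumptions on
tie-breaking.

\begin{lemma}[Simultaneous switches]\label{lem:stagger}
Let $i$ be a switch of $x$. Suppose that it is also a switch of some $y\in S_{x,i}\setminus\{x\}$,
of level $j$. If $c_{y'}(i')=c_y(i')$ for all $i'\in[i,i+P_j)$, then $y'\in S_{x,i}$.
\end{lemma}
\begin{proof}
Let $d<d'$ be the depths of $J_x$ and $J_y$. Property~\ref{prop:counter}(iii) gives
$i+d\equiv i+d'\equiv0\pmod3$, and therefore $d'\ge d+3$.

Number the eight nodes of depth $d+3$ inside $J_x$ from $0$ to $7$ in increasing order. A visit of
$J_x$ with counter $c$ enters node number $\theta_3(c)$. The visits $i^-$ and $i$ of $J_x$ have
counters $3a-1$ and $3a$ for some $a$. Since $\theta_3$ has period $24$, Table~\ref{tab:theta} shows
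that the pair of nodes they enter is one of
\[
(4,0),\ (2,4),\ (6,2),\ (1,6),\ (5,1),\ (3,5),\ (7,3),\ (0,7).
\]
In each case, a third node $J$ of depth $d+3$ lies strictly between the two. The node entered by $i$
contains $J_y$, because $i$ visits $J_y$ and $d'\ge d+3$. In particular, it contains $y$.

As $P_j=3\cdot2^{d'}\ge3\cdot2^{d+3}$, some offset $i'\in[i,i+P_j)$ visits $J$. Consequently,
\[
\theta(i^-)<\theta(i')<y\le\theta(i)\qquad\text{or}\qquad
\theta(i)<y\le\theta(i')<\theta(i^-).
\]
The indices $y'$ and $y$ have equal bits at $i$ and $i'$, so the same inequalities hold for $y'$.
Thus $y'\in S_{x,i}$.
\end{proof}

From now on, fix a string $X$ that contains an array of order $h$, and a right-greedy BMS of $X$. Let
$t(x,i)$ be the position in $X$ of the bit $c_x(i)$.

\begin{property}\label{prop:align}
Suppose that a phrase contains a bit of $B_y$ and the whole tag after it. Then there is an index $y'$
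such that every position $t(y,i)$ in this phrase has the edge $t(y,i)\to t(y',i)$, and
$c_y(i)=c_{y'}(i)$ for these offsets $i$.
\end{property}
\begin{proof}
The phrase has length at least two, so it is a copy. Its edges map the tag to another occurrence,
which is the corresponding place in some block $B_{y'}$. All edges of a phrase have the same
displacement.
\end{proof}

\begin{lemma}\label{lem:reach}
Let $x$ have level $k<h$, and let $i$ be a switch of $x$ with $P_k\le i<7P_0$. A phrase that starts
at a position $p$ with $t(x,i^-)<p\le t(x,i)$ contains position $t(x,i+P_k)-1$.
\end{lemma}
\begin{proof}
The offsets $i^-$ and $i+P_k$ lie in $[0,W)$. The block $B_x$ differs from $B_{x-2^k}$ only at
visits of the lower half of $J_x$, and from $B_{x+2^k}$ only at visits of the upper half. One half is
not visited strictly between $i^-$ and $i+P_k$. Hence $X[p..t(x,i+P_k)-1]$ occurs in one of these two
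blocks. Both have level greater than $k$ and lie to the right of $B_x$. The claim follows because the
BMS is right-greedy.
\end{proof}

Phrases near the beginning of a block may be irregular, since they can start before the block. We
show that they become regular after the offset $A_k=5P_0-3P_k$.

\begin{lemma}[Forced phrase starts]\label{lem:forced}
If $x$ has level $k<h$ and $i$ is a switch of $x$ with $A_k\le i<7P_0$, then a phrase starts at
$t(x,i)$. Consequently, at least $mh$ phrases start in the blocks of the array.
\end{lemma}
\begin{proof}
We use induction on $k$, assuming the first assertion for all levels $j<k$. Since $P_j\ge2P_k$ for
these levels,
\begin{equation}\label{eq:margin}
A_k-P_k\ge P_k\qquad\text{and}\qquad A_k-P_k\ge A_j+P_j\quad(j<k).
\end{equation}

\emph{Step 1: If $i$ is a switch of $x$ with $A_k-P_k\le i<7P_0$, then no phrase contains both
$t(x,i^-)$ and $t(x,i)$.}

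Suppose that some phrase does. We show that every position of
\[
K=\{t(y,i):y\in S_{x,i}\}
\]
has an edge into $K$. By Properties~\ref{prop:window} and~\ref{prop:align}, this is true of $t(y,i)$
whenever its phrase also contains $t(y,i^-)$. In particular, it is true for $y=x$.

Let $y\in S_{x,i}\setminus\{x\}$ have level $j<k$, and let $i_0$ be the last switch of $y$ with
$i_0\le i$. Then $i_0>i-P_j\ge A_j$ by~\eqref{eq:margin}. By induction, a phrase starts at
$t(y,i_0)$. By Lemma~\ref{lem:reach}, it contains the bits and tags of $B_y$ at all offsets in
$[i_0,i_0+P_j)$, and these include $i$. There are two cases.
\begin{itemize}
\item If $i_0<i$, then $i_0\le i^-$, because $i_0$ visits $J_y\subseteq J_x$. The phrase contains
both $t(y,i^-)$ and $t(y,i)$, so the edge from $t(y,i)$ leads into $K$.
\item If $i_0=i$, then Property~\ref{prop:align} gives a source block $B_{y'}$ that agrees with $B_y$
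at all offsets in $[i,i+P_j)$. Lemma~\ref{lem:stagger} gives $y'\in S_{x,i}$, so this edge also leads
into $K$.
\end{itemize}
The finite nonempty set $K$ therefore contains a directed cycle, which is impossible in a BMS.

\emph{Step 2: If $i$ is a switch of $x$ with $A_k\le i<7P_0$, then a phrase starts at $t(x,i)$.}

Apply Step 1 to the previous switch $e=i-P_k$. Some phrase starts at a position $p$ with
$t(x,e^-)<p\le t(x,e)$. By Lemma~\ref{lem:reach}, this phrase contains $t(x,i)-1$. Since $e<i^-<i$,
it also contains $t(x,i^-)$. By Step 1 applied to $i$, it does not contain $t(x,i)$. The next phrase
thus starts exactly there. This completes the induction.

Each of the $m/2^{k+1}$ indices of level $k$ has $2P_0/P_k=2^{k+1}$ switches in $[5P_0,7P_0)$. Every
level $k<h$ therefore contributes at least $m$ phrase starts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:lz} and the optimality of LZ77 give (i). Applying Lemma~\ref{lem:forced} to each of
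the $N$ disjoint arrays gives (ii). By Lemma~\ref{lem:right}, we obtain
$\zRR^\tau(T_h)/z(T_h)\ge h/103$ for every $\tau$, and $h=\Theta(\log|T_h|)$. The matching upper
bound follows from Lemma~\ref{lem:upper}, since $\delta\le b\le z$.
\end{proof}

\section{When Other Parameters Are Fixed}
\label{sec:parameters}

Varying the number and the order of the arrays gives the exact worst case for a prescribed length,
parsing size, and alphabet size.

\begin{theorem}[Tight bounds in $n$, $s$, and $\sigma$]\label{thm:tradeoff}
Fix $0<\eta\le1$. Let $n$ be sufficiently large, $2\le\sigma\le n$, and
$n^\eta\le s\le n/\log_\sigma n$. For every rule $\tau$, both
\[
\max\{\zRR^\tau(X):z(X)\le s\}\qquad\text{and}\qquad\max\{z(X):\zRR^\tau(X)\le s\},
\]
taken over $X\in\{0,\ldots,\sigma-1\}^n$, are
\[
\Theta\Bigl(s\log\frac{2n}{s\log_\sigma n}\Bigr).
\]
The constants depend only on $\eta$, and the strings giving the lower bounds do not depend on $\tau$.
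\end{theorem}
\begin{proof}
Put $\mu=n/(s\log_\sigma n)$, so $1\le\mu\le n$. In both maxima, $\delta(X)\le s$.
Lemma~\ref{lem:upper} applies with $\ell_0\ge\frac12\log_\sigma s\ge\frac\eta2\log_\sigma n$ and
gives the upper bound $O(s\log(2\mu))$.

For large $n$, we have $s\ge1000$ and $s/500\ge(2\mu)^{\eta/2}$. Let $m=2^h$ be the largest power of
two not exceeding $\min\{2\mu,s/500\}$, and let $N=\lfloor s/(500m)\rfloor$. Then $h,N\ge1$ and
\[
\frac{s}{1000}\le Nm\le\frac{s}{500},\qquad h\ge\frac\eta4\log(2\mu).
\]
Since $NW\le n$, we have $2L+5\le9\log_\sigma n$. Together with $m+1\le4\mu$,
equation~\eqref{eq:length} yields
\[
|T_{h,N,\sigma}|\le12\cdot\frac{s}{500}\cdot4\mu\cdot9\log_\sigma n\le n.
\]
Append zeros to obtain a string $X$ of length $n$. As $T_{h,N,\sigma}$ ends in a zero, one
overlapping copy covers the padding, and $z(X)\le103Nm+1\le s$. The padding creates no occurrence of
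$0110$, so $X$ still contains the $N$ arrays. Lemma~\ref{lem:forced} gives
$\zRR^\tau(X)\ge Nmh=\Omega(s\log(2\mu))$ for every $\tau$.

For the second maximum, use $X^R$. Lemma~\ref{lem:right} gives $\zRR^\tau(X^R)\le z(X)\le s$ and
$z(X^R)\ge\zRR^\tau(X)$.
\end{proof}

Nishimoto and Tabei run LZRR on both orientations and keep the smaller parsing. By
Lemma~\ref{lem:right}, this never loses to LZ77. It can still lose a logarithmic factor to the
smallest BMS, however ties are broken.

\begin{corollary}\label{cor:orientation}
There are binary strings $X_h$ of unbounded length such that, for all rules $\tau$ and $\tau'$,
\[
\min\{\zRR^\tau(X_h),\zRR^{\tau'}(X_h^R)\}=\Theta(b(X_h)\log|X_h|).
\]
\end{corollary}
\begin{proof}
Let a bar exchange $0$ and $1$, and put $X_h=T_h\overline{T_h}^{\,R}$. Mirroring and complementing a
parsing of $T_h$ gives a BMS of the second half, so $b(X_h)\le206m$.

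In $T_h$, every nonempty run of zeros between two ones has odd length. Hence $T_h$ avoids $1001$, and
the second half avoids $0110$. An occurrence of $0110$ that meets both halves would have to begin at
the final zero of $T_h$. This is impossible, because the third letter of the second half is $1$. Thus
$X_h$ contains an array of order $h$, and each of its right-greedy schemes has at least $mh$ phrases.
The same holds for $X_h^R=\overline{X_h}$, which differs only by renaming the letters.
Lemma~\ref{lem:upper} gives the upper bound.
\end{proof}

Let $r$ be the number of runs in the Burrows--Wheeler transform, $v$ the size of the lex-parse, and
$\chi$ the size of a smallest suffixient set, all computed after appending an end marker. We use the
known relations $\delta=O(v)$, $v=O(r)$, $\delta=O(\chi)$, and
$\chi\le2r$~\cite{navarro,kociumaka,suffixient}.

\begin{corollary}\label{cor:runs}
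There are binary strings $R_h$ of unbounded length such that
$\zRR^\tau(R_h)/f(R_h)=\Theta(\log|R_h|)$ for every rule $\tau$ and every $f\in\{r,v,\chi\}$.
\end{corollary}
\begin{proof}
Put $C_j=01^{j+2}0$ for $0\le j\le W+m$, and use the first $W$ of these strings as tags. Let $R_h$
be the concatenation of the strings $B_xC_{W+x}$ in order of level. It has length $\Theta(m^3)$ and
contains an array of order $h$, so $\zRR^\tau(R_h)\ge mh$. By Lemma~\ref{lem:upper} and the relations
above, it suffices to prove $r(R_h)=O(m)$. For this, we show that the suffixes preceded by a zero
form a union of $O(m)$ intervals of the suffix array.

The occurrences of $C_j$ with $j\ge W-1$ contain $4(m+1)$ zeros, which we count individually. Let
$i<W-1$. The suffixes following the first zero of an occurrence of $C_i$ are exactly those with a
prefix $1^{i+2}0\,c\,C_{i+1}$, where $c\in\{0,1\}$. The suffixes following its last zero are exactly
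those with a prefix $c\,C_{i+1}$. This gives at most four intervals for each $i$.

The remaining zeros are bits. For $i<W$, the suffixes beginning with $C_i$ form an interval. They are
sorted by block index, because each bit is nondecreasing in $x$ and $C_{W+x}$ increases
lexicographically with $x$. Those preceded by a zero have $x\le\theta(i)$ and form a subinterval.
\end{proof}

\section{When One Tie Determines the Size}
\label{sec:switch}

We now show that, in general, a lower bound for one rule does not carry over to another. We also
determine the multiplicative sensitivity of LZRR to one edit, in the sense of Akagi et
al.~\cite{akagi}. For the lex-parse, logarithmic sensitivity to edits and to the alphabet order was
proved by Nakashima et al.~\cite{nakashima}.

Let $T=T_h$, and fix the parsing of Lemma~\ref{lem:lz}. Let $V_1,\ldots,V_M$ be the distinct nonempty
prefixes of $T$ that end where a phrase or a source ends. Then $2\le M\le206m$, and $T$ is one of
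these words. We list them by decreasing index of the phrase containing their last position, and by
increasing length within a phrase. Define the \emph{units} $U_k$ and the string $Y$ by
\[
U_k=\tg\,\ta^k\,\#\;2V_k2\;\$\,\ta^k\,\td,\qquad
Y=(U_1\cdots U_M)\,(2V_1\cdots2V_M)\,(2T)\,D.
\]
We call $2V_1\cdots2V_M$ the \emph{middle part}. The \emph{dictionary} $D$ lists the entries
\[
\tg\ta^k\#,\quad\$\ta^k\td\quad(1\le k\le M),\qquad
\ta^M\td\tg\ta^M,\quad\#2,\quad02\$,\quad12\$,\quad\mathtt{ue},
\]
with the letter $\%$ before each entry and after the last. We consider the strings $\alpha Y$ with
\[
\alpha\in\{\varepsilon,\ \td,\ \dia,\ \td\dia,\ \mathtt{ued}\dia\mathtt{ed}\}.
\]
They use at most twelve letters. Their length $n$ is at least $m$ and at most $O(m^3h)$, so
$h=\Theta(\log n)$.

\begin{theorem}[One edit or one tie]\label{thm:switch}
Let $Z=\mathtt{ued}\dia\mathtt{ed}\,Y$.
\begin{enumerate}
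\item[(i)] Every LZRR parsing of $\td Y$ has $O(m)$ phrases. Every LZRR parsing of $Y$, $\dia Y$, or
$\td\dia Y$ has at least $mh$ phrases.
\item[(ii)] An LZRR parsing of $Z$ has $O(m)$ phrases if its second phrase has source $5$, and at
least $mh$ phrases otherwise. Choosing the leftmost source gives the first case, and choosing the
rightmost gives the second.
\item[(iii)] Under the original rule, both cases of (ii) occur, for two alphabet orders that differ
by exchanging two adjacent letters.
\end{enumerate}
Thus one deletion, substitution, or insertion, one tie, or (under the original rule) a change of the
alphabet order can increase the LZRR size by a factor of $\Omega(\log n)$. No string admits more than
a factor of $O(\log n)$.
\end{theorem}

The units can be parsed in two ways, and the way chosen for $U_1$ propagates to all of them. In the
first, the units encode $T$ without referring to the factor $2T$, which can then copy from them. In
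the second, every $V_k$ depends on that factor.

\begin{property}\label{prop:split}
Each $V_k$ can be written as $V'V''$ so that both $\#2V'$ and $V''2\$$ occur in $Y$ to the right of
$U_k$.
\end{property}
\begin{proof}
If $V_k$ does not end at the end of a phrase, it is a prefix of a later word. Take $V'=V_k$ and
$V''=\varepsilon$. Otherwise, let $V''$ be its last phrase. Then $V'$ is empty or a later word. The
phrase $V''$ is a single letter or, since its source ends in an earlier phrase, a suffix of a later
word. Later words appear in later units, and $D$ covers the empty and single-letter cases.
\end{proof}

\begin{lemma}\label{lem:good}
If $\alpha$ ends in $\td$ and an LZRR parsing of $\alpha Y$ has a phrase starting at that letter,
then the parsing has $O(m)$ phrases.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:right} throughout. Suppose that a phrase starts within the string
$\ta^{k-1}\td$ just before $U_k$, as it does for $k=1$. Because of the entry $\ta^M\td\tg\ta^M$, it
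extends through $\tg\ta^k$. It ends there, since $\td\tg\ta^k\#$ occurs only once. Write $V_k=V'V''$
as in Property~\ref{prop:split}. The next phrase contains $\#2V'$, but not the second $2$, since
$\#2V_k2$ occurs only once. The phrase after it starts within $V''2$ and extends through $\$$. It
does not reach $\td$, since $2\$\ta^k\td$ occurs only once. Hence the following phrase starts within
the suffix $\ta^k\td$ of $U_k$. By induction, $O(M)$ phrases start in the units; the final run
$\ta^M$ contains at most two phrase starts, as does any run of one letter.

Let $K$ be the set of positions holding $0$ or $1$ in the units and in $D$. In the phrases just
described, each maximal binary substring is preceded by $\#2$ or followed by $2\$$ within its phrase.
These two pairs occur only in the units and in $D$. Thus no edge leaves $K$ before $D$ is parsed.

At most one phrase starts in each $2V_k$ of the middle part, because it is a prefix of $2T$. A phrase
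starting at a binary letter of the factor $2T$ can copy the rest of $T$ from the unit whose word is
$T$. This copy is valid, since its edges go from outside $K$ into $K$. So at most two phrases start
in $2T$. Finally, $D$ consists of $O(M)$ runs of equal letters. The total is $O(M)=O(m)$.
\end{proof}

\begin{lemma}\label{lem:bad}
If an LZRR parsing of $\alpha Y$ has a phrase starting at the first letter of $Y$, then it has at
least $mh$ phrases.
\end{lemma}
\begin{proof}
Each of the factors $\tg\ta^k\#$, $2V_k2$, and $\$\ta^k\td$ of $U_k$ has exactly one other
occurrence. That occurrence lies to the right and is followed by a different letter. By induction,
every unit is parsed into exactly these three phrases, and $2V_k2$ refers to the middle part.

A phrase starting at $2V_k$ in the middle part contains this whole string, which is a prefix of $2T$.
It cannot contain the next $2$: its source would then be the occurrence in $U_k$, giving a cycle of
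length two. Hence the middle part is parsed into $2V_1,\ldots,2V_M$. The last letter of $T$ and the
following $\%$ form a pair that occurs only once. The factor $2T$ is therefore a union of phrases.

We turn these phrases into a BMS of the string $2T$. Make those of length one explicit. Every
occurrence in $\alpha Y$ of a longer phrase lies either in the factor $2T$ or in one of the $2M$
displayed occurrences of the strings $2V_k$. Each of the latter is contained in a single copy phrase,
so the edges move an occurrence inside it, as a whole, to another occurrence. Starting from the source
of the phrase, we follow such moves until we reach an occurrence in $2T$. By acyclicity, this happens,
and the occurrence reached is not the phrase itself. Take it as the new source.

Every new edge corresponds to a nonempty path of the old graph, so the result is a BMS. It is
right-greedy, because the phrase boundaries are unchanged. Since $2T$ contains an array of order $h$,
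Lemma~\ref{lem:forced} gives at least $mh$ phrases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
Where the letter $\dia$ appears, it is unique and forms an explicit phrase. Part (i) thus follows
from Lemmas~\ref{lem:good} and~\ref{lem:bad}.

The first three phrases of $Z$ are $\mathtt{ue}$, which refers to $D$, then $\td$, and then $\dia$.
Every other occurrence of $\td$ is a valid source for the second phrase, and the leftmost is at
position $5$. The fourth phrase starts at position $4$, and the only other occurrence of
$\mathtt{ed}$ is at position $1$. Copying it adds the edges $4\to1$ and $5\to2$. They close a cycle
exactly when the second phrase has source $5$. In that case the fourth phrase has length one, and
Lemma~\ref{lem:good} applies. Otherwise it is exactly $\mathtt{ed}$, and Lemma~\ref{lem:bad} applies.
This proves (ii).

For (iii), let $\dia$ be the smallest letter. The suffix at position $2$ is then the smallest suffix
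beginning with $\td$, and it shares exactly one letter with each of the others. The original rule
selects the smallest of these others. If the alphabet order begins with $\dia,\tg,\%,\#$, this is the
suffix beginning with $\td\tg\ta\#$ at position $5$. If it begins with $\dia,\%,\tg,\#$, this is a
suffix beginning with $\td\%$ in $D$.

Finally, one edit creates at most $\ell$ new substrings of length $\ell$, and so increases $\delta$
by at most one. By Lemma~\ref{lem:upper}, every LZRR parsing has size at least $\delta$ and at most
$O(\delta\log n)$. All the ratios in the theorem are therefore $O(\log n)$ on every string.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

No tie-breaking rule keeps LZRR within a sublogarithmic factor of LZ77, even on binary strings. The
lower bound holds for every BMS whose phrases are at least as long as their longest matches to the
right. A method with a better guarantee must therefore sometimes choose a phrase shorter than an
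available right copy. On individual strings, however, the choice of sources can account for the whole
logarithmic factor.

Theorem~\ref{thm:tradeoff} assumes $s\ge n^\eta$. For $s=n^{o(1)}$, padding $T_h$ gives strings with
$z\le s$ and $\zRR^\tau=\Omega(s\log s)$, while Lemma~\ref{lem:upper} gives $O(s\log n)$. We leave
this gap open. It would also be interesting to prove Theorem~\ref{thm:switch} over two letters, and to
determine the complexity of finding a smallest LZRR parsing.

\section*{AI Disclosure}
This manuscript, including its constructions and proofs, was prepared by an AI system. The proofs
have not been checked by computer.

\end{document}
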